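# Solving discrete multi-objective optimization problems with inexact norm scalarizations: tight bounds on precision and solver calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holzmann and Smith generate the non-dominated set of a discrete problem with $p$ objectives by minimizing a modified augmented weighted Tchebychev (MAWT) norm. For integer objectives of range $r$, their method needs a relative precision of about $1/(pr^2)$. We determine how far this requirement can be relaxed. We consider deterministic methods that add no constraints and only minimize monotone norms, centered at or below the ideal point, with a black-box solver of relative error $\delta\le 1/(3r)$. For fixed $p$ and $n$, as $r\to\infty$, the largest $\delta$ at which $n$ calls suffice to search a box is $(1+o(1))(p-1)^{-1/n}r^{-1-1/n}$. A MAWT norm attains this threshold for $n=1$, and a new hinged norm attains it for $n\ge2$. Augmented Tchebychev norms centered at the ideal point instead need $(1+o(1))(p-1)\log_2(\delta r^2)$ calls as $\delta r^2\to\infty$. We also bound the number of calls needed to generate the whole non-dominated set. For general monotone norms with two or three objectives, these bounds match up to constant factors.

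*Keywords:* Multiple objective programming, Tchebychev norm, Generating methods, Numerical precision, Lower bounds

## 1. Introduction

An augmented Tchebychev norm has two tasks. Its maximum term confines the solver to a box, and its augmentation term rules out dominated points inside that box. The second term must be small enough not to disturb the first, yet large enough for the solver to notice. We ask whether another norm can avoid this conflict, and how many extra subproblems compensate for a less precise solver. Section 1.1 sets up the model, Section 1.2 reviews earlier work, and Section 1.3 summarizes the results.

### 1.1. Preliminaries

Consider the problem $\min\{[f_1(\mathbf x),\dots,f_p(\mathbf x)]:\mathbf x\in X\}$, with $P=\{1,\dots,p\}$, image set $Z=\mathbf f(X)\neq\emptyset$, and non-dominated set $Z_N$. We write $\mathbf y\leqq\mathbf z$ if $y_k\le z_k$ for all $k\in P$, and $\mathbf y<\mathbf z$ if all these inequalities are strict. The unit vectors are $\mathbf e_k$, their sum is $\mathbf e$, and $S_J(\mathbf z)=\sum_{k\in J}z_k$ for $J\subseteq P$.

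**Assumption 1.** We have $p\ge2$ and $Z\subseteq\{0,\dots,r-1\}^p$ for an integer $r\ge8$. The ideal point of $Z$ is $\mathbf 0$.

**Definition 1.** A *norm scalarization* is a function $g(\mathbf z)=\|\mathbf z-\mathbf z^{\rm ref}\|$, where $\mathbf z^{\rm ref}\leqq\mathbf 0$ and $\|\cdot\|$ is a norm or seminorm that is nondecreasing on $\mathbb R^p_+$.

On $\mathbb R^p_+$, such a function is nonnegative, nondecreasing and convex. Since $\lambda\mathbf z-\mathbf z^{\rm ref}\leqq\lambda(\mathbf z-\mathbf z^{\rm ref})$ for $\lambda\ge1$, it also satisfies

$$g(\lambda\mathbf z)\le\lambda g(\mathbf z)\qquad\text{for }\lambda\ge1.\tag{1}$$

**Definition 2.** A *Tchebychev scalarization* is a function

$$g(\mathbf z)=\max_{k\in P}w_kz_k+\sum_{k\in P}v_kz_k,\qquad \mathbf w,\mathbf v\geqq\mathbf 0.\tag{2}$$

Taking $\mathbf v=\epsilon\mathbf e$ gives the augmented weighted Tchebychev (AWT) norm. Taking $\mathbf v=\epsilon\mathbf w$ gives the MAWT norm.

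**Definition 3.** A *call* submits a norm scalarization $g$ to a solver. The solver may answer with any $\mathbf z\in Z$ such that $g(\mathbf z)\le(1+\delta)\min_{\mathbf y\in Z}g(\mathbf y)$. We call these answers *admissible*. A *method* is a deterministic adaptive algorithm that knows $p$, $r$ and $\delta$, learns about $Z$ only from the answers, and is correct for all admissible answers.

The parameter $\delta$ models a relative optimality gap or a relative error in evaluating $g$.

**Assumption 2.** $0<\delta\le1/(3r)$.

Some such assumption is necessary, because no method exists for $\delta\ge1/(r-2)$ (Remark 1). Throughout, we put

$$\kappa=\frac1{\delta r}-1\ge2,\qquad\gamma=\frac1r-\delta=\kappa\delta,\qquad R=(p-1)r+1.$$

**Definition 4.** For $\mathbf u\in\{1,\dots,r\}^p$, let $B(\mathbf u)=\{\mathbf z:\mathbf 0\leqq\mathbf z<\mathbf u\}$. To *search* this box is to return a point of $Z_N\cap B(\mathbf u)$, or to report that none exists. Let $T(p,r,\delta)$ be the least worst-case number of calls with which a method searches a box. Define $T_{\rm Tch}(p,r,\delta)$ in the same way for methods that use only (2).

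**Definition 5.** The set $U$ of *local upper bounds* consists of the maximal vectors $\mathbf u\in\{1,\dots,r\}^p$ with $Z\cap B(\mathbf u)=\emptyset$.

### 1.2. Literature review

#### 1.2.1. Tchebychev norm methods

Steuer and Choo (1983) introduce the AWT norm, and Kaliszewski (1987) proposes a related norm with $p$ linear pieces. Ralphs, Saltzman, and Wiecek (2006) treat weakly non-dominated answers in the bi-objective case. Dächert, Gorski, and Klamroth (2012), motivated by numerical difficulties, compute the largest safe AWT parameter for two objectives. Dächert (2014) extends this adaptive parameter choice to more objectives.

Holzmann and Smith (2018) show that one exact minimization of a MAWT norm searches a box for any $p$. Their Remark 1 observes that, with step size $s$, the solver must resolve differences of about $s^2/(pr^2)$. This remark and the analysis of Dächert et al. are closest to our work. Each concerns a single call to one family of norms.

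#### 1.2.2. Constraint-based methods

Chalmet, Lemonidis, and Elzinga (1986) minimize a weighted sum subject to bounds on the objectives. Two-stage Tchebychev methods also add such bounds. If the bounds are enforced exactly, one minimization of $S_P$ over $Z\cap B(\mathbf u)$ searches the box whenever $\delta\le1/(pr)$, since the absolute error is then below one. These subproblems lie outside Definition 3. Our lower bounds therefore measure the cost of replacing constraints by a norm.

#### 1.2.3. Counting solver calls

Dächert and Klamroth (2015) give a linear bound on the number of exact subproblems for $p=3$. Klamroth, Lacour, and Vanderpooten (2015) generate $Z_N$ with one box search per non-dominated point and one per local upper bound. For fixed $p$, we have $|U|=O(|Z_N|^{\lfloor p/2\rfloor})$ (Kaplan, Rubin, Sharir, & Verbin, 2008). Ehlers (2015) studies a yes/no feasibility oracle, for which bisection costs about $p\log_2r$ calls per point and is essentially optimal on sparse fronts.

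Bazgan, Ruzika, Thielen, and Vanderpooten (2022) study inexactly solved weighted sums, and Helfrich, Herzel, Ruzika, and Thielen (2023) study general norms. Both seek approximations of $Z_N$. We know of no earlier bound relating precision to the number of norm scalarizations needed for exact output.

### 1.3. Contribution and overview

Under Assumptions 1 and 2, we prove three results.

First, $T(p,r,\delta)=\Theta(1+\log r/\log\kappa+p/\kappa)$, with absolute constants. For fixed $p$ and $n$, we also find the asymptotically exact precision threshold for $n$ calls (Corollary 8). For one call it is $(1+o(1))/((p-1)r^2)$. Thus no norm scalarization improves the granularity noted by Holzmann and Smith by more than a factor of $p/(p-1)+o(1)$ without making more calls.

Second, Tchebychev scalarizations make poor use of further calls. Just above the one-call threshold, the AWT and MAWT norms already need $p$ calls (Theorem 9). For fixed $p$, the cost of all scalarizations (2) then grows logarithmically (Corollary 10). For example, at $\delta=r^{-1.6}$ and large $r$, they need about $0.4(p-1)\log_2r$ calls, whereas our algorithm needs two.

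Third, we treat methods that generate all of $Z_N$, whether or not they use boxes. Fix $p$, suppose $|Z_N|\le N\le r^{p-1}$, and let

$$\Lambda=\min\{r,\;r^{p-1}/N\}.\tag{3}$$

Then $|U|+O(N(1+\log\Lambda/\log\kappa))$ calls suffice (Theorem 5). Once $N$ exceeds a constant depending on $p$, the second term is necessary even on instances with $|U|\le4N$ (Theorem 12).

Section 2 presents the algorithm, and Section 3 proves the upper bounds. Section 4 gives an example that also introduces the hard instances. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Algorithm

The first call uses the MAWT norm with

$$w_k=1/u_k,\qquad\epsilon=\gamma/(p-1).\tag{4}$$

These are the weights of Holzmann and Smith, with a different $\epsilon$. The answer $\mathbf z$ may be dominated. We measure by how much through its *slack*,

$$\Delta(\mathbf z)=\max\{S_P(\mathbf z-\mathbf y):\mathbf y\in Z,\ \mathbf y\leqq\mathbf z\}.$$

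The slack is an integer, and it is zero exactly when $\mathbf z\in Z_N$.

Later calls concentrate the augmentation on the short range that is still in doubt. Given a point $\mathbf z\in Z$, a nonempty set $J\subseteq P$ and a number $D\ge|J|$, let

$$M(\mathbf y)=\max_{k\in P}\frac{y_k}{\max\{z_k,1/2\}},\qquad\theta=\frac{\gamma}{(1-\gamma)D}.$$

The *hinged Tchebychev norm* is defined on $\mathbb R^p_+$ by

$$\|\mathbf y\|_{\mathbf z,J,D}=M(\mathbf y)+\theta\max\{0,\;S_J(\mathbf y)-(S_J(\mathbf z)-D)M(\mathbf y)\},\tag{5}$$

and elsewhere by taking componentwise absolute values. Its linearization needs one more nonnegative variable and one more row than that of the MAWT norm. We write $\mathrm{Refine}(\mathbf z,J,D)$ for an answer to (5). The idea of magnifying the remaining error is familiar from iterative refinement in linear programming (Gleixner, Steffy, & Wolter, 2016).

**Algorithm 1.** Searching the box $B(\mathbf u)$.

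1. $\mathbf z\leftarrow$ an answer to the MAWT norm with parameters (4).
2. **If** $\mathbf z\notin B(\mathbf u)$, **return** "empty". **If** $\mathbf z=\mathbf 0$, **return** $\mathbf z$.
3. $D\leftarrow R/\kappa$.
4. **While** $D\ge1$ and $D>p/\kappa$: set $D\leftarrow\max\{D,p\}$, then $\mathbf z\leftarrow\mathrm{Refine}(\mathbf z,P,D)$, then $D\leftarrow D/\kappa$.
5. **If** $D<1$, **return** $\mathbf z$.
6. Split $P$ into $\lceil p/(\lceil\kappa\rceil-1)\rceil$ nonempty groups, each of size less than $\kappa$.
7. **For** each group $J$: **repeat** $\mathbf z\leftarrow\mathrm{Refine}(\mathbf z,J,|J|)$ **until** a call leaves $S_J(\mathbf z)$ unchanged.
8. **Return** $\mathbf z$.

## 3. Algorithm proof

Call $\mathbf z\in Z$ *tight* if every $\mathbf y\in Z$ with $\mathbf y\leqq\mathbf z$ has $y_k=z_k>0$ for some $k$.

**Lemma 1.** *Every nonzero answer to a monotone norm $g$ centered at $\mathbf 0$ is tight.*

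**Proof.** Otherwise some $\mathbf y\in Z$ satisfies $\mathbf y\leqq(1-1/r)\mathbf z$, by integrality. Then $(1+\delta)g(\mathbf y)\le(1+\delta)(1-1/r)g(\mathbf z)<g(\mathbf z)$, so $\mathbf z$ is not admissible. □

**Lemma 2.** *If $Z\cap B(\mathbf u)\ne\emptyset$, then the answer $\mathbf z$ in line 1 lies in $B(\mathbf u)$, and $\Delta(\mathbf z)<R/\kappa$.*

**Proof.** Every $\mathbf y\in Z\cap B(\mathbf u)$ has $y_k/u_k\le1-1/r$ for all $k$. Also, $1+p\epsilon=1+\epsilon+\gamma\le(1+\epsilon)(1+\gamma)$. Hence

$$(1+\delta)g(\mathbf y)\le(1+\delta)(1+\gamma)(1-1/r)(1+\epsilon)<\exp(\delta+\gamma-1/r)(1+\epsilon)=1+\epsilon.$$

Every point of $Z$ outside the box has value at least $1+\epsilon$, so $\mathbf z\in B(\mathbf u)$. If $\mathbf y\in Z$ and $\mathbf y\leqq\mathbf z$, then

$$\frac\epsilon rS_P(\mathbf z-\mathbf y)\le g(\mathbf z)-g(\mathbf y)\le\delta g(\mathbf y)<\delta(1+\epsilon).$$

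Therefore $\Delta(\mathbf z)<\delta r(1+1/\epsilon)=(r\gamma+(p-1)r)/\kappa<R/\kappa$. □

The next lemma shows that a hinged call divides a bound on the slack by $\kappa$.

**Lemma 3.** *Function (5) is a monotone norm. Let $\mathbf z$ be tight, let $F=\{\mathbf y\in Z:\mathbf y\leqq\mathbf z\}$, and let $S^*=\min_{\mathbf y\in F}S_J(\mathbf y)$. Then $\mathbf z'=\mathrm{Refine}(\mathbf z,J,D)$ is a tight point of $F$, and*

$$S_J(\mathbf z')\le\max\{S^*,\,S_J(\mathbf z)-D\}+D/\kappa.\tag{6}$$

*In particular, if $J=P$ and $\Delta(\mathbf z)\le D$, then $\Delta(\mathbf z')\le D/\kappa$.*

**Proof.** Write $g$ for (5) and put $S_0=S_J(\mathbf z)-D$. Then $g=\max\{M,(1-\theta S_0)M+\theta S_J\}$. Since $D\ge|J|$, we have $\theta S_0\le\gamma(r-1)/(1-\gamma)\le1$. All coefficients are therefore nonnegative, and $g$ is a monotone norm.

Tightness gives $M=1$ on $F$, while integrality gives $M\ge r/(r-1)$ on $Z\setminus F$. Moreover, $g(\mathbf z)=1+\theta D=1/(1-\gamma)$. From $(1+\delta)(1-1/r)<1-\gamma$ we obtain $(1+\delta)g(\mathbf z)<r/(r-1)$. Hence $\mathbf z'\in F$. It is nonzero because $M(\mathbf z')=1$, and so it is tight by Lemma 1.

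On $F$ we have $g=1+\theta(\max\{S_J,S_0\}-S_0)$. If $\mathbf y\in F$ attains $S^*$, then

$$\theta\bigl(S_J(\mathbf z')-\max\{S^*,S_0\}\bigr)\le g(\mathbf z')-g(\mathbf y)\le\delta g(\mathbf y)\le\frac{\delta}{1-\gamma}.$$

Dividing by $\theta$ yields (6). The last assertion follows because every feasible point below $\mathbf z'$ belongs to $F$. □

**Theorem 4.** *Algorithm 1 searches a box with at most $2+\lceil\log_\kappa r\rceil+3p/\kappa$ calls. It makes at most $n$ calls if $\kappa>\max\{p,R^{1/n}\}$, where $n$ is a positive integer.*

**Proof.** Lemma 2 justifies line 2. By Lemmas 1–3, at each test of the condition in line 4, the point $\mathbf z$ is tight, lies in the box, and satisfies $\Delta(\mathbf z)\le D$. Line 5 is therefore correct.

After $j$ calls we have $D=\max\{R/\kappa^j,p/\kappa\}$. This proves the second assertion. Since $R\le pr$, it also shows that lines 1–4 make at most $1+\lceil\log_\kappa r\rceil$ calls.

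If line 6 is reached, then $\Delta(\mathbf z)\le p/\kappa$. Hence at most $p/\kappa$ calls in line 7 change $\mathbf z$. Every other call ends the treatment of a group, and there are at most $1+2p/\kappa$ groups.

When a call leaves $S_J(\mathbf z)$ unchanged, (6), integrality and $|J|/\kappa<1$ give $S^*=S_J(\mathbf z)$. Every feasible point below $\mathbf z$ then agrees with $\mathbf z$ on $J$, and this remains true as $\mathbf z$ decreases. Line 8 thus returns a non-dominated point. □

For comparison, we record what bisection achieves with the MAWT norm alone.

**Proposition 1.** *A box can be searched with at most $1+p+(p-1)\lceil\log_2(1+R/\kappa)\rceil$ MAWT calls. One call suffices if the box contains no feasible point, or if $\kappa>R$.*

**Proof.** Execute lines 1 and 2, and stop if $\kappa>R$. By Lemma 2, one call decides whether some feasible $\mathbf y\leqq\mathbf z$ has $y_k<t$, and finds such a point if it exists. Whenever it does, replace $\mathbf z$ by that point.

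Call $k$ *settled* if no feasible $\mathbf y\leqq\mathbf z$ has $y_k<z_k$. First test $t=z_k$ for each $k$ in turn; no call is needed if $z_k=0$. At least one test fails, since otherwise the first answer would not be tight. This identifies a settled component. Each remaining component has at most $1+R/\kappa$ possible values, and bisection settles it within $\lceil\log_2(1+R/\kappa)\rceil$ calls. □

Note that $R/\kappa\le\frac32p\delta r^2$. We next generate the whole non-dominated set. When it is dense, most first answers are close to a non-dominated point. We exploit this with an exponential search in the manner of Bentley and Yao (1976).

**Theorem 5.** *Fix $p$, and suppose $|Z_N|\le N\le r^{p-1}$. Then $Z_N$ can be generated with $|U|+O(N(1+\log\Lambda/\log\kappa))$ calls. It can also be generated with $|U|+O(N\log(2+\delta r^2))$ MAWT calls. Neither method needs to know $N$.*

**Proof.** We use the outer loop of Klamroth et al. (2015). Among the maximal boxes containing no point found so far, search one that has not been declared empty. Every missing non-dominated point lies in such a box. Each search either finds a new point or spends one call on a new member of $U$. Proposition 1 now gives the second bound.

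For the first bound, replace line 3 by the following step. For $D=p,p\kappa,p\kappa^2,\dots$, set $\mathbf z\leftarrow\mathrm{Refine}(\mathbf z,P,D)$, until a call lowers $S_P(\mathbf z)$ by less than $D-D/\kappa$. Then set $D\leftarrow D/\kappa$. In the last of these calls, the maximum in (6) must equal $S^*$. So $\Delta(\mathbf z)\le D$ holds on entering line 4, and the algorithm remains correct.

Let $\mathbf z^i$ be the first answer and $\mathbf y^i$ the output of the $i$th successful search, and put $d_i=S_P(\mathbf z^i-\mathbf y^i)$. Suppose the new step makes $j$ calls. If $j\ge2$, its next-to-last call lowers $S_P$ by at least $p\kappa^{j-2}(1-1/\kappa)\ge\kappa^{j-2}$. Thus $j\le2+\log_\kappa(1+d_i)$. Line 4 then makes at most $j-1$ calls, and line 7 makes $O(1)$ calls. The search costs $O(1+\log_\kappa(1+d_i))$ calls.

Join $\mathbf y^i$ to $\mathbf z^i$ by a monotone lattice path with $d_i+1$ points. These paths are disjoint. Indeed, a common point of paths $i<l$ would give $\mathbf y^i\leqq\mathbf z^l$, placing an earlier output in the $l$th box. Furthermore, no two path points differ by a positive multiple of $\mathbf e$. Otherwise $\mathbf y^i<\mathbf z^l$ for some $i$ and $l$, contrary to Lemma 1.

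The grid $\{0,\dots,r-1\}^p$ is covered by at most $pr^{p-1}$ lines parallel to $\mathbf e$. Hence $\sum_id_i\le pr^{p-1}$. Since also $d_i\le pr$, we get $\sum_id_i\le pN\Lambda$. Padding the sequence with zeros to length $N$ and using concavity gives $\sum_i\log(1+d_i)\le N\log(1+p\Lambda)$. □

## 4. Example

From now on let $a=r-2$. For an integer vector $\mathbf 0\leqq\mathbf y\leqq a\mathbf e$, define

$$Z(\mathbf y)=\{(a+1)\mathbf e_k:k\in P\}\cup\{\mathbf z\in\mathbb Z^p:\mathbf y\leqq\mathbf z\leqq a\mathbf e\}.\tag{7}$$

We call the points $(a+1)\mathbf e_k$ *anchors*. The only non-dominated point in $B((a+1)\mathbf e)$ is $\mathbf y$.

Take $p=2$, $r=400$, $\delta=10^{-4}$ and $\mathbf y=(398,200)$. Then $\kappa=24$ and $\epsilon=0.0024$.

**Call 1:** After multiplication by $399$, the value of $(398,t)$ is $398+\epsilon(398+t)$. Every $t$ from $200$ to $216$ is admissible. Raising $\epsilon$ does not help. Separating $t=200$ from $t=201$ requires $\epsilon>0.04$, but the anchors beat $\mathbf y$ once $\epsilon>1/199$. Suppose the answer is $(398,216)$.

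**Call 2:** Now $D=401/24$ and $\theta\approx1.44\times10^{-4}$. The hinged norm is about $1.00010$ at $(398,200)$, $1.00025$ at $(398,201)$, and $1.00251$ at $(399,0)$. Only $\mathbf y$ is admissible, and the algorithm returns it.

For $p=2$ and this $\delta$, Theorem 4 guarantees one call for $r\le99$ and two calls for $r\le449$. Theorem 7 below rules out one call for $r\ge102$ and two calls for $r\ge479$.

## 5. Lower bounds

### 5.1. Arbitrary monotone norms

Inequality (1) limits how much worse an anchor can be than the points of (7) with first component $a$. All values that matter then lie in a narrow window, which an inexact solver resolves into only a few levels.

**Lemma 6.** *Let $\mathbf q^0\leqq\dots\leqq\mathbf q^m$ and $\mathbf q^*$ lie in $\mathbb R^p_+$. Let $g$ be a norm scalarization with $g(\mathbf q^*)\le(1+K\delta)g(\mathbf q^0)$ for a positive integer $K$. Put $\varphi(i)=\min\{g(\mathbf q^*),g(\mathbf q^i)\}$. Then $\{0,\dots,m\}$ splits into at most $K$ intervals $I$ such that $\varphi(\max I)\le(1+\delta)\varphi(i)$ for all $i\in I$.*

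**Proof.** The function $\varphi$ is nondecreasing, and $\varphi(m)\le g(\mathbf q^*)\le(1+\delta)^K\varphi(0)$. Cut its range at the values $(1+\delta)^j\varphi(0)$ for $0<j<K$. □

**Theorem 7.** *With $K=\lceil1/(\delta a)\rceil$, the number $T=T(p,r,\delta)$ satisfies*

$$K^T\ge(p-1)a+1\qquad\text{and}\qquad T\ge\frac{p\delta a}{1+\delta}.$$

**Proof.** We use the instances (7) and the box $B((a+1)\mathbf e)$. Let $\mathbf q^0,\dots,\mathbf q^m$ be a monotone lattice path from $a\mathbf e_1$ to $a\mathbf e$, so $m=(p-1)a$. Given $g$, let $\mathbf q^*$ be an anchor of least value. By (1),

$$g(\mathbf q^*)\le g((a+1)\mathbf e_1)\le(1+1/a)g(\mathbf q^0),$$

so Lemma 6 applies. The optimal value on $Z(\mathbf q^i)$ is $\varphi(i)$. For $i\in I$, let the solver return whichever of $\mathbf q^*$ and $\mathbf q^{\max I}$ attains $\varphi(\max I)$. This point belongs to $Z(\mathbf q^i)$ and is admissible.

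Each call thus has at most $K$ possible answers, and the method has at most $K^T$ possible outputs. It needs $m+1$, which proves the first inequality.

For the second, run the method on $Z(a\mathbf e)$ and answer every call with an exact minimizer $\mathbf z^\circ$. This answer is also admissible on $Z(a\mathbf e-\mathbf e_k)$ unless

$$(1+\delta)g(a\mathbf e-\mathbf e_k)<g(\mathbf z^\circ).\tag{8}$$

When (8) holds, we say that the call *excludes* $k$. Every $k$ must be excluded by some call, since the two instances require different outputs.

Let $\mathbf c$ be a subgradient of $g$ at $a\mathbf e$. Monotonicity gives $\mathbf c\geqq\mathbf 0$, and (1) gives $a\sum_kc_k\le g(a\mathbf e)$. If $k$ is excluded, then $0<g(\mathbf z^\circ)\le g(a\mathbf e)$, and

$$c_k\ge g(a\mathbf e)-g(a\mathbf e-\mathbf e_k)>\frac{\delta}{1+\delta}g(a\mathbf e).$$

One call therefore excludes at most $(1+\delta)/(\delta a)$ indices. □

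**Corollary 8.** *With absolute constants,*

$$T(p,r,\delta)=\Theta\Bigl(1+\frac{\log r}{\log\kappa}+\frac p\kappa\Bigr).$$

*For fixed $p$ and $n\ge1$, as $r\to\infty$,*

$$\sup\{\delta:T(p,r,\delta)\le n\}=(1+o(1))\,(p-1)^{-1/n}\,r^{-1-1/n}.$$

**Proof.** Since $a\ge r/2$, we have $K\le2\kappa+3\le\kappa^3$ and $\delta a/(1+\delta)\ge1/(6\kappa)$. Theorems 4 and 7 give the first claim.

By Theorem 7, $n$ calls require $1/(\delta a)>((p-1)a)^{1/n}-1$. By Theorem 4, they suffice when $1/(\delta r)>1+\max\{p,R^{1/n}\}$. Both conditions give the stated asymptotic threshold. □

**Remark 1.** The proof of the first inequality in Theorem 7 does not use Assumption 2. For $\delta\ge1/a$ it gives $K=1$, so no number of calls suffices.

### 5.2. Tchebychev norms

**Theorem 9.** *Suppose a method searches a box with at most $T$ calls.*

*(a) If it uses only AWT and MAWT norms, and $\delta\ge1/((p-1)a(a-1))$, then $T\ge p$.*

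*(b) If it uses only Tchebychev scalarizations, and $L=\lfloor\delta a^2/2\rfloor+1$, then $2^T(T+1)^{p-1}\ge L^{p-1}$.*

**Proof.** (a) We show that a call excludes at most one index in the sense of (8). Choose $j$ maximizing $w_j$, and suppose some $k\ne j$ is excluded. Put $\mathbf y=a\mathbf e-\mathbf e_k$ and $c_l=w_l+v_l$. Comparing $\mathbf y$ with the anchors gives

$$g(\mathbf y)=ac_j+\sum_{i\ne j}v_iy_i<(a+1)c_l\qquad\text{for all }l\in P.$$

Taking $l=j$ shows that $\sum_{i\ne j}v_iy_i<c_j\le g(\mathbf y)/a$. For general $l$, it shows that $c_l>ac_j/(a+1)\ge ac_k/(a+1)$.

In both norms, $\mathbf v$ is constant or proportional to $\mathbf c$. Hence $v_l\ge av_k/(a+1)$, and so $v_ly_l\ge(a-1)v_k$ for every $l\neq j$. It follows that

$$v_k<\frac{g(\mathbf y)}{(p-1)a(a-1)}\le\delta g(\mathbf y).$$

But then $g(\mathbf z^\circ)\le g(a\mathbf e)=g(\mathbf y)+v_k\le(1+\delta)g(\mathbf y)$, contrary to (8).

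(b) Consider the $L^{p-1}$ instances $Z(\mathbf y)$ with $\mathbf y$ in

$$C=\{\mathbf y\in\mathbb Z^p:y_1=a,\ a-L<y_k\le a\text{ for }k\ge2\}.$$

All components of these vectors are at least $a/2$. We specify the solver's answer to a function $g$ of the form (2).

If no point of $C$ has smaller value than the best anchor, the solver returns that anchor. Otherwise, scale $g$ so that the best anchor has value $a+1$. Then $w_k+v_k\ge1$ for all $k$. Some $\mathbf y\in C$ satisfies $a+1>g(\mathbf y)\ge a+\sum_{k\ge2}v_ky_k$, so $\sum_{k\ge2}v_k<2/a$.

Write $g=\max_k\ell_k$, where $\ell_k(\mathbf y)=w_ky_k+\mathbf v^{\mathsf T}\mathbf y$. Let $\psi_k(t)$ be the minimum of $\ell_k$ over the points of $C$ with $y_k=t$, and put $\hat g(\mathbf y)=\max_k\psi_k(y_k)$. Then $\psi_1(a)\ge a$, and $\psi_k$ has slope at least one for $k\ge2$. On $C$ we have $0\le\ell_k(\mathbf y)-\psi_k(y_k)\le2(L-1)/a\le\delta a$. Hence

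$$\hat g\le g\le(1+\delta)\hat g\qquad\text{on }C.\tag{9}$$

Set $b_1=a$. For $k\ge2$, let $b_k$ be the largest integer $t\in(a-L,a]$ with $\psi_k(t)\le a$, or $a-L$ if there is none. On the instance $Z(\mathbf y)$, the solver distinguishes two cases.

*Case 1:* $\hat g(\mathbf y)\ge a+1$. It returns the best anchor, which is optimal by (9).

*Case 2:* $\hat g(\mathbf y)<a+1$. The slope bound gives $y_k\le b_k+1$ for all $k$. The solver returns the componentwise maximum $\mathbf y'$ of $\mathbf y$ and $\mathbf b$. This point lies in $C\cap Z(\mathbf y)$. Each raised component has $\psi_k(b_k)\le a\le\psi_1(a)$, so $\hat g(\mathbf y')=\hat g(\mathbf y)$. By (9), $g(\mathbf y')\le(1+\delta)\min\{g(\mathbf y),a+1\}$, and the answer is admissible.

Say that a call in Case 2 *hits* $k$ if $y_k=b_k+1$. For a run of the method, record which calls returned an anchor. Also record, for each $k\ge2$, the first call that hit $k$, if any. There are at most $2^T(T+1)^{p-1}$ records.

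A record determines the run by induction on the calls. Earlier answers determine $g$, and hence the best anchor and $\mathbf b$. Before the first hit of $k$, every Case 2 answer has $y'_k=b_k$. That hit determines $y_k$, and with it all later values of $y'_k$. The record therefore determines the output $\mathbf y$, and so there must be at least $L^{p-1}$ records. □

**Corollary 10.** *For fixed $p$, as $\delta r^2\to\infty$,*

$$T_{\rm Tch}(p,r,\delta)=(1+o(1))(p-1)\log_2(\delta r^2).$$

**Proof.** Theorem 9(b) gives $T+(p-1)\log_2(T+1)\ge(p-1)\log_2L$, where $L=\Theta(\delta r^2)$. Proposition 1 gives the matching upper bound. □

**Remark 2.** Theorem 9(b) extends, with $L=\lfloor a\sqrt{\delta/2}\rfloor\ge1$, to every maximum of $p$ linear functions with nonnegative coefficients. This includes the norm of Kaliszewski (1987).

To see this, scale as in the proof. For each $k$, some piece has a coefficient of at least one on $z_k$. A piece with two such coefficients would be at least $a+1$ throughout $C$, so these pieces are distinct and may be labeled $\ell_k$. Since $\ell_k<a+1$ somewhere on $C$, its other coefficients sum to less than $2L/a$. Their contribution varies over $C$ by at most $2L^2/a\le\delta a$. Thus (9) holds, and the rest of the proof is unchanged. Avoiding the logarithmic cost with a polyhedral norm centered at $\mathbf 0$ therefore requires more than $p$ pieces.

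### 5.3. The whole non-dominated set

A generating method might hope to refine many points with one call. We prevent this by placing a known point between any two uncertain ones. This use of convexity is related to the hiding sets of Kaibel and Weltge (2015).

Let $h$, $m$ and $L$ be positive integers with

$$2h+2(p-2)m+1\le r/2,\qquad(2h+1)L\le r-1.\tag{10}$$

A *site* is an integer vector $\mathbf i=(i_2,\dots,i_p)$ with $0\le i_k<2m$ for $1<k<p$ and $1\le i_p\le2h$. Its base point is

$$\mathbf q(\mathbf i)=\Bigl(r-1-\sum_{k=2}^pi_k,\ i_2,\dots,i_{p-1},\ Li_p\Bigr).$$

The map $\mathbf q$ is affine, and $r/2\le q_1(\mathbf i)\le r-2$. A site is *even* if all its entries are even. There are $H=hm^{p-2}$ even sites and $2^{p-1}H$ sites in total.

Choose $t(\mathbf i)\in\{0,\dots,L-1\}$ for each even site. The resulting instance consists of:

- the *fixed points*, namely the anchors $(r-1)\mathbf e_k$ and the base points of the sites that are not even;
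- the points $\mathbf q(\mathbf i)+t\mathbf e_p$, for each even site $\mathbf i$ and each integer $t$ with $t(\mathbf i)\le t<L$.

**Lemma 11.** *In each such instance, $Z_N$ consists of the fixed points and the points $\mathbf q(\mathbf i)+t(\mathbf i)\mathbf e_p$. Moreover, $|U|\le4|Z_N|$.*

**Proof.** Suppose a point at site $\mathbf i'$ weakly dominates a point at site $\mathbf i$. Components $2,\dots,p$ give $\mathbf i'\leqq\mathbf i$, and the first component then forces $\mathbf i'=\mathbf i$. Points at sites have at least two positive components and none above $r-2$, so they are incomparable with the anchors. This proves the first claim.

Let $\mathbf u\in U$. The anchors force $u_k\le r-1$. By maximality, $u_k$ is the $k$th component of a feasible point. There are thus at most $(2m)^{p-2}$ choices for $(u_2,\dots,u_{p-1})$. Fix one, and project the feasible points with $z_k<u_k$ for all $1<k<p$ onto components $1$ and $p$.

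Each value of $i_p$ contributes at most two minimal points to this projection. Indeed, consider the allowed site whose entries $i_2,\dots,i_{p-1}$ are largest. If it is not even, its projected base point weakly dominates all others with that $i_p$. If it is even and other sites are allowed, lowering one of its positive entries $i_2,\dots,i_{p-1}$ by one gives a site that is not even. That site's projected base point weakly dominates the points at all remaining sites with that $i_p$.

With the anchors, the projection has at most $4h+2$ minimal points. There are hence at most $4h+3$ maximal pairs $(u_1,u_p)$. Therefore $|U|\le(2m)^{p-2}(4h+3)\le4\cdot2^{p-1}H\le4|Z_N|$. □

**Theorem 12.** *Fix $p$, and let $2^{(p+2)(p-1)}\le N\le r^{p-1}$. On instances with $|Z_N|\le N$ and $|U|\le4N$, every method that generates $Z_N$ needs*

$$\Omega\Bigl(N\Bigl(1+\frac{\log\Lambda}{\log\kappa}\Bigr)\Bigr)$$

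*calls in the worst case. A method that uses only Tchebychev scalarizations needs $\Omega(N\log(2+\delta r\Lambda))$ calls.*

**Proof.** *Step 1: each call concerns at most one site.* Given $g$, let $\mathbf q^*$ be a fixed point of least value, and put $\sigma=g(\mathbf q^*)$. Call an even site *active* if its base point has value less than $\sigma$.

Suppose $\mathbf i\ne\mathbf i'$ are both active. Write $\mathbf i'-\mathbf i=2^j\mathbf d$, where $\mathbf d$ is an integer vector with an odd entry. Then $\mathbf i+\mathbf d$ is a site between them that is not even. By convexity its base point has value less than $\sigma$, a contradiction. So at most one site is active. If none is, then $\mathbf q^*$ is optimal in every instance.

*Step 2: arbitrary norms.* Let $\mathbf i$ be active, and put $\mathbf q=\mathbf q(\mathbf i)$. The optimal value is $\min\{\sigma,g(\mathbf q+t(\mathbf i)\mathbf e_p)\}$. Lowering $i_p$ by one gives the fixed point

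$$\mathbf q'=\mathbf q+\mathbf e_1-L\mathbf e_p\leqq(1+2/r)\mathbf q.$$

By (1), $\sigma\le(1+2/r)g(\mathbf q)$. Apply Lemma 6 to the points $\mathbf q+t\mathbf e_p$ with $K=\lceil2/(\delta r)\rceil\le\kappa^3$. As in Theorem 7, the possible values of $t(\mathbf i)$ fall into at most $K$ classes, each with a common admissible answer.

The solver keeps a set of candidate values for every even site. At the active site, it answers for the class containing the most candidates and discards the others. All combinations of surviving candidates are consistent with its answers. By Lemma 11, the method cannot stop until every candidate set is a singleton. It therefore makes at least $H\lceil\log_KL\rceil$ calls.

*Step 3: Tchebychev scalarizations.* Start instead with the candidates $0\le t<L'$, where $L'=\lfloor\delta rL/2\rfloor+1\le L$. Write $g=\max_k\ell_k$ as in Theorem 9, and let $\ell_j$ attain the maximum at $\mathbf q'$.

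From $\ell_j(\mathbf q')\ge\sigma>\ell_j(\mathbf q)$ we obtain $\ell_j(\mathbf e_1)>L\ell_j(\mathbf e_p)\ge Lv_p$. Also, $(r/2)\ell_j(\mathbf e_1)\le g(\mathbf q)$. Hence $v_p(L'-1)\le\delta g(\mathbf q)$. The $p$th anchor gives $w_p+v_p\ge\sigma/r$.

With $A=\max_{k<p}\ell_k(\mathbf q)$, define

$$G(t)=g(\mathbf q+t\mathbf e_p)=\max\{A+v_pt,\ \ell_p(\mathbf q)+(w_p+v_p)t\}.$$

The candidates with $G(t)\ge\sigma$ share the answer $\mathbf q^*$. Those with $G(t)=A+v_pt<\sigma$ share the point belonging to the largest such $t$, because their values differ by at most $\delta g(\mathbf q)$. The remaining values $G(t)$ lie in $(\sigma(1-2/r),\sigma)$ and are at least $\sigma/r$ apart. There are at most two of them, and each is answered exactly. Four classes thus suffice, and the method makes at least $H\lceil\log_4L'\rceil$ calls.

*Step 4: parameters.* Put $c=2^{-p-2}$ and $\alpha=r/\Lambda$. For $p\ge3$ put $\beta=(N/\alpha)^{1/(p-2)}$, and for $p=2$ put $\beta=1$. By (3), we have $\alpha,\beta\in[1,r]$ and $N=\alpha\beta^{p-2}$. The largest of these $p-1$ factors is at least $N^{1/(p-1)}\ge1/c$, and so $r\ge1/c$. Choose

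$$h=\lceil c\alpha\rceil,\qquad m=\lceil c\beta\rceil,\qquad L=\Bigl\lfloor\frac{r-1}{2h+1}\Bigr\rfloor.$$

We have $\lceil cx\rceil\le x$ for $x\ge1$, and $\lceil cx\rceil\le2cx$ for $x\ge1/c$. Hence $c^{p-1}N\le H\le2cN$, and $|Z_N|=p+2^{p-1}H\le N$.

Also, $h,m\le2cr$, so $2h+2(p-2)m+1\le4pcr\le r/2$ and (10) holds. Finally, $2h+1\le5r/16$ gives $L\ge3$, and $h\le r/\Lambda$ gives $L\ge\Lambda/7$. Step 2 now yields the first bound. Steps 2 and 3 together yield the second. □

**Corollary 13.** *Let $p\in\{2,3\}$, and let $N$ be as in Theorem 12. The least worst-case number of calls needed to generate a non-dominated set of at most $N$ points is $\Theta(N(1+\log\Lambda/\log\kappa))$. For Tchebychev scalarizations it is $\Theta(N\log(2+\delta r^2))$, provided that $N\le r^{p-2}\sqrt{\delta r^2}$.*

**Proof.** For $p\le3$ we have $|U|=O(N)$ (Section 1.2.3). The additional condition gives $\delta r\Lambda\ge\min\{\delta r^2,\sqrt{\delta r^2}\}$. Now combine Theorems 5 and 12. □

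## 6. Conclusion

With one call per box, a suitably parameterized MAWT norm tolerates asymptotically as much solver error as any monotone norm centered at or below the ideal point. The quadratic precision requirement comes from inequality (1), which all these norms satisfy. With $n$ calls per box, the requirement relaxes to order $r^{-1-1/n}$ for fixed $p$ and $n$. The hinged norm attains this limit, while Tchebychev norms centered at the ideal point incur a logarithmic cost.

These are worst-case results for a black-box solver. An actual solver may return better answers than its tolerance requires, and we have not tested the hinged norm computationally. Our Tchebychev lower bounds do not cover reference points moved below the ideal point, although Theorem 7 and the first bound of Theorem 12 do. For Tchebychev scalarizations on dense fronts, a gap remains between $N\log(2+\delta r\Lambda)$ and $N\log(2+\delta r^2)$.
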